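# The Langlie procedure learns the whole sensitivity curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langlie procedure is a standard design for sensitivity testing. Its inputs cluster around the median of the sensitivity distribution, and official protocol restricts it to estimating that quantile, through a probit or logistic model. We prove that its data determine the distribution on the whole test range, with no model at all. Among the first $n$ inputs, $n^{1/4+o(1)}$ fall away from the median, and these fill the range down to the finest possible scale: every interval $J$ of length at least $n^{-1/4+\epsilon}$, kept away from the median and the ends of the range, receives at least $|J|n^{1/4-\epsilon}$ of them. Consequently, if the distribution has smoothness $s\ge1$, every other quantile in the range can be estimated with error $n^{-s/(8s+4)+o(1)}$. For almost every quantile, no estimator achieves a better exponent. The proof represents the procedure as a random walk which topples mass on the integers.

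## 1 Introduction

In a sensitivity test, specimens are exposed one at a time to a stimulus, such as an impact or a voltage, and the experimenter records only whether each one reacts. Trial $t$ has an input $X_t$ and an outcome $Y_t\in\{-1,+1\}$. Given the past, the success $Y_t=+1$ has probability $F(X_t)$, where $F$ is the unknown sensitivity distribution. We write $\xi_{100q}=F^{-1}(q)$ for its quantiles and $\xi=\xi_{50}$ for its median. Questions of safety and reliability mostly concern quantiles other than the median.

The design of Langlie (1962) requires only a range $a<b$. It starts at $X_1=(a+b)/2$. After trial $t$, one looks for the largest $p$ such that trials $p,\dots,t$ contain equally many successes and failures, and sets

$$
X_{t+1}=\frac{X_t+X_t'}2,\qquad X_t'=\begin{cases}X_p&\text{if $p$ exists,}\\ a&\text{if it does not, and }Y_t=+1,\\ b&\text{if it does not, and }Y_t=-1.\end{cases}\tag{1}
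$$

The U.S. Department of Defense (2017) recommends this design for the median only. Little has been proved about it. Christensen, Stoltenberg and Hjort (2023) developed parametric likelihood theory for a Markovian substitute and left the original design open. Christensen (2024) introduced the sums $S_t=Y_1+\dots+Y_t$ and observed that $a$ or $b$ is used exactly when $S_t$ attains a new value. He showed that this happens infinitely often, so that the inputs do not converge as they do in the procedure of Robbins and Monro (1951). He concluded that the Langlie procedure cannot do without its parametric model. Model-free estimation of other quantiles is usually based on designs aimed at one quantile chosen in advance; see Christensen and Novik (2026).

**Remark 1.** With $S_0=0$, the index $p-1$ is the last time before $t$ at which the sum equalled $S_t$. The formula displayed by Christensen (2024) has $X_{p-1}$ in place of $X_p$. We study Langlie's rule (1) and make no claim about that variant.

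In this paper we show that the excursions which prevent convergence reveal all of $F$ on $(a,b)$. We assume that $a<\xi<b$ and that, for some $c_F,C_F>0$ and all $x\in[a,b]$,

$$
c_F\le F(x)\le1-c_F,\qquad c_F|x-\xi|\le|F(x)-\tfrac12|\le C_F|x-\xi|.\tag{A}
$$

This holds whenever $F(a)>0$, $F(b)<1$ and $F$ has a positive derivative at $\xi$. Theorem 6.1 says that, away from the median, $n$ Langlie inputs cover the range as well as $n^{1/4-o(1)}$ equally spaced ones. Theorem 6.2 deduces that $F$ can be estimated consistently, and that the optimal exponent under smoothness $s$ is $s/(8s+4)$. This is one quarter of the classical regression exponent of Stone (1982).

The main difficulty is to hit short intervals. We must show that an excursion lands within $h$ of a prescribed point with probability $h^{1+o(1)}$, although each input is a dyadic combination of $a$ and $b$ that depends on the entire history. Section 3 counts the excursions, and Sections 4 and 5 prove this local estimate.

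Throughout, we rescale so that $a=0$ and $b=1$. Constants $c,C>0$ may change from line to line, and depend on $F$ only through $\xi,c_F,C_F$. The number $n$ is large, and

$$
H=\log n,\qquad \ell=\log H,\qquad D=\lfloor H^4\rfloor,\qquad K=\lfloor H^{1/600}\rfloor,\qquad T=K^{28}.
$$

## 2 Elementary properties of the Langlie procedure

Regard $S_t$ as a walker on $\mathbb Z$, and let each site $k$ store a number $z_t(k)$. Initially $z_0(k)$ equals $1$, $\frac12$ or $0$ according as $k<0$, $k=0$ or $k>0$. When the walker steps from $k$ to $k'$, the number at $k'$ is replaced by the average of the numbers at $k$ and $k'$. We call $z_t$ the *profile*.

**Proposition 2.1.** *The profile is nonincreasing, $X_t'=z_{t-1}(S_t)$ and $X_{t+1}=z_t(S_t)$. If step $t$ crosses an edge which has been crossed before, then $X_t'$ is the input used at the previous crossing. For a finite interval $W$ containing $S_{t-1}$ and $S_t$, and any function $\Phi$, step $t$ decreases*

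$$
\Phi(z(S))+\sum_{k\in W}\Phi(z(k))\tag{2}
$$

*by $\Phi(X_t)+\Phi(X_t')-2\Phi(X_{t+1})$. Thus (2) is conserved for linear $\Phi$ and does not increase for convex $\Phi$.*

*Proof.* Averaging with a neighbour preserves monotonicity. By induction, a visited site stores the input with which the walker last left it, and it left along the edge by which it next returns. For the site $S_t$ this input is $X_p$. An unvisited site stores the appropriate endpoint. The last assertion follows by comparing terms. ∎

For each edge, place a mass equal to the absolute difference of the profile across it at the endpoint farther from the walker. The total mass is $1$, none of it is at the walker's site, and the next input is the mass on the side where the profile is lower. The averaging rule now reads: *when the walker arrives at a site, the mass there is split equally between the two neighbours.* We say that the site is *toppled*. The initial state results from toppling a unit mass at $0$.

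For a fixed path of the walker, the mass is therefore the law of a *particle* which makes a simple random walk jump whenever the walker hits it. By jumping towards $x'$ every time, the particle stays ahead of the walker. Hence

$$
\text{a particle hit at $x$ is hit on the walker's next visit to $x'$ with probability at least }2^{-|x-x'|}.\tag{3}
$$

A *run* of a path is a maximal string of consecutive steps along the same edge. The next lemma starts from the comparison of spread and variance used by Paterson et al. (2009) for the overhang problem; see also Florescu, Peres and Rácz (2018).

**Lemma 2.1.** *Fix a path of the walker. The following hold with absolute constants.*

*(i) If the path has at most $N$ runs, the particle ever moves a distance $k$ with probability at most $2\exp(-ckN^{-1/3})$.*

*(ii) Let the particle start at the midpoint of an interval of sufficiently large even length $w$, which is touched by at most $N$ runs. Then it avoids both endpoints with probability at least $\frac12\exp(-CN/w^3)$.*

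*Proof.* Let $\gamma_1,\gamma_2,\dots$ be the toppled masses when the particle starts from a fixed site. Then $J=\sum\gamma_i$ is both its expected number of jumps and the variance of its final position. For two independent copies $\zeta,\zeta'$, toppling a mass $\gamma$ increases $\mathbb E|\zeta-\zeta'|$ by $\gamma^2$. So $\sum\gamma_i^2\le\sqrt{2J}$. In a string of topplings alternating between two adjacent sites, each mass after the second is half the preceding one. By Cauchy–Schwarz, $J^2\le5N\sum\gamma_i^2$, and therefore

$$
J\le4N^{2/3}.\tag{4}
$$

By Kolmogorov's inequality, the particle ever moves a distance $3N^{1/3}$ with probability at most $\frac12$. Restarting each time it does so gives (i).

For (ii), take the interval to be $[0,w]$ and delete the topplings outside its interior. The proof of (4) still applies. Let $\phi(x)=\sin^2(\pi x/w)$. A jump from $x$ changes $\phi$ on average by $\sin^2(\pi/w)\cos(2\pi x/w)$. This is nonnegative if $\phi(x)\le\frac12$, and is always at least $-\pi^2/w^2$. Consider a block of $cw^3$ runs, with $c$ small. By (4), the expected loss after the first time that $\phi>\frac12$ is at most $\frac14$. Hence $\mathbb E\phi(\zeta)$ falls by at most a factor $2$ in each block. ∎

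## 3 Counting the excursions

Let $M_t^+=\max_{0\le i\le t}S_i$, $M_t^-=-\min_{0\le i\le t}S_i$ and $R_t=M_t^++M_t^-$. Call $t$ a *record* if $S_t>M_{t-1}^+$. All statements about records have mirror images for new minima. For $y>0$ and $k\ge1$,

$$
\mathbb E\,\#\{\text{records }t\le n:z_t(S_t-k)\le\xi-y\}\le e^{-cyk}\,\mathbb E\,\#\{i\le n:X_i\le\xi-y\}.\tag{5}
$$

Indeed, by monotonicity, the walker has climbed from its last visit to $S_t-k$ using only inputs at most $\xi-y$, and the time of that visit determines $t$. While such inputs are used, $e^{cyS}$ is a supermartingale by (A). Summing over the possible starting times gives (5).

**Lemma 3.1.** *With probability at least $1-n^{-2}$, for all $t\le n$,*

$$
\sum_{k=-M_t^-}^{M_t^+}\Big(|z_t(k)-\xi|-\frac1{2D}\Big)_+\le CH^5.\tag{6}
$$

*On this event, $M_t^+\ge cR_t$ whenever $R_t\ge H^{10}$.*

*Proof.* Put $y=1/(2D)$ and $\Phi(x)=(\xi-y-x)_+$. By (5) with $k=\lceil CH^5\rceil$, outside an event of probability $n^{-3}$ we have $\sum_{k\le M_t^+}\Phi(z_t(k))\le CH^5$ at every record up to time $n$. Proposition 2.1 extends the bound to the times between records. Together with its mirror image, this gives (6). The linear case of (2) shows that $z_t(S_t)+\sum_{k=-M_t^-}^{M_t^+}z_t(k)=M_t^-+1$. Hence $|M_t^--\xi R_t|\le yR_t+CH^5$. ∎

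**Lemma 3.2.** *We have*

$$
\mathbb E\sum_{i\le n}|X_i-\xi|^3\le Cn^{1/4}H^{3/2},\qquad \mathbb P(R_n<n^{1/4}/H)\le CH^{-4}.
$$

*Proof.* Write $u_i=X_i-\xi$ and $u_i'=X_i'-\xi$. The mass toppled at step $i$ is $\gamma_i=Y_i(u_i-u_i')$. The crossings of an edge alternate in direction, and the input of each reappears as $X'$ at the next. Only the first and last crossings of the $R_t$ edges are unmatched. Thus $\sum_{i\le t}|u_i'|^3\le\sum_{i\le t}|u_i|^3+R_t$, and for nondecreasing $\phi$ with $|\phi|\le1$,

$$
\Big|\,2\sum_{i\le t}Y_i\phi(u_i)-\sum_{i\le t}|\phi(u_i)-\phi(u_i')|\,\Big|\le2R_t.\tag{7}
$$

Let $v_i=\max(|u_i|,|u_i'|)+1/n$. Apply Proposition 2.1 on $W=[-M_n^-,M_n^+]$, with $\Phi''(x)=1/(|x-\xi|+1/n)$ and $\Phi(\xi)=\Phi'(\xi)=0$. Since $0\le\Phi\le CH$, we get $\sum_{i\le n}\gamma_i^2/v_i\le CHR_n$. Put $A=\mathbb E\sum_{i\le n}|u_i|^3$ and $\bar R=\mathbb ER_n$. By (A), by (7) with $\phi(u)=u|u|$, and by Cauchy–Schwarz,

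$$
cA\le\mathbb E\sum_{i\le n}\gamma_iv_i+\bar R\le C(H\bar R)^{1/2}(A+\bar R)^{1/2}+\bar R.
$$

Hence $A\le CH\bar R$.

The second moment of the mass at time $t$ is $1+\sum_{i\le t}\gamma_i$, and it is at most $(R_t+1)^2$. If (6) holds and $R_n\ge H^{10}$, then $z_n(\lceil M_n^+/2\rceil)\ge\xi/2$, so the second moment at time $n$ is at least $cR_n^2$. Using (7) with $\phi(u)=u$, and then Hölder's inequality,

$$
c\bar R^2\le\mathbb E\sum_{i\le n}\gamma_i+CH^{20}\le C\big(n^{1/3}A^{2/3}+\bar R+H^{20}\big).
$$

It follows that $\bar R\le Cn^{1/4}H^{1/2}$, which proves the first claim.

For the second, let $\rho=\lceil n^{1/4}/H\rceil$, and let $\tau$ be the minimum of $n$ and the first time that $R_t=\rho$. By (7) and the upper bound on the second moment, $\mathbb E\sum_{i\le\tau}u_i^2\le C\rho^2$. Consequently

$$
\mathbb E\tau=\mathbb ES_\tau^2-2\,\mathbb E\sum_{i\le\tau}S_{i-1}(2F(X_i)-1)\le\rho^2+C\rho^2(\mathbb E\tau)^{1/2}.
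$$

So $\mathbb E\tau\le C\rho^4$, and Markov's inequality completes the proof. ∎

Call a record $t$ *good* if

$$
\xi-\ell^2/k\le z_t(S_t-k)\le\xi+1/D\qquad\text{for }1\le k\le2D.\tag{8}
$$

**Lemma 3.3.** *With probability at least $1-CH^{-4}$, there are at least $n^{1/4}H^{-2}$ good records up to time $n$.*

*Proof.* By the preceding lemmas, with the stated probability (6) holds and there are at least $cn^{1/4}/H$ records. By (6) and monotonicity, the upper bound in (8) holds once $S_t\ge H^{10}$. By (5) with $y=\ell^2/k$, and Lemma 3.2, the expected number of records violating the lower bound is at most

$$
C\sum_{k\le2D}e^{-c\ell^2}k^3n^{1/4}H^{3/2}\le n^{1/4}H^{-10}.
$$

Now apply Markov's inequality. ∎

## 4 The influence of a run

From now on we reverse the orientation of $\mathbb Z$. The profile is then nondecreasing, a step to the right is a failure, and the input is the mass to the left of the walker. We construct a large family of paths whose final input can be adjusted at every scale by changing the lengths of runs.

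A run has length $2j+1$ or $2j+2$, and we call $j\ge0$ its *excess*. A *tour* is a path made of four passes $1\to D\to1\to D\to1$, which visits $1$ and $D$ only at the ends of the passes. Its runs on the two outermost edges have excess $0$. All its other runs are called *free*.

Let $r$ be a large power of two and $d$ a much larger integer, both independent of $n$. Call a run on the edge $\{k,k+1\}$ *brisk* if, for each of the two sites $k\pm2r$ and in each direction of time, at most $\ell/r$ runs on this edge separate it from the nearest visit to that site. A tour is *regular* if the following hold.

- **(R1)** Every excess is at most $\ell^2$, and each site $k$ is touched by at most $k\ell^2$ runs.
- **(R2)** For every site $x$ and $1\le w\le10d$, a string of consecutive runs which do not touch $x$ contains at most $C_0w^2\ell$ runs touching $[x-w,x+w]$.
- **(R3)** The third pass contains a sequence of brisk runs within $[10d,D-10d]$, of which the first lies in $[10d,12d]$ and the last lies beyond $D/2$. From the start of one of them, on $\{k,k+1\}$, to the end of the next, the walker stays within distance $2d$ of $k$.

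Regularity is preserved when the free excesses are changed arbitrarily within $[0,\ell^2]$. The *weight* of a path with $m$ steps is $2^{-m}$.

**Lemma 4.1.** *There is an absolute constant $C_0$ such that, for each $r$ and a suitable $d$, the regular tours have total weight at least $\frac12(2D)^{-4}$ for large $n$.*

*Proof.* Weights are probabilities for simple random walk, which we extend to negative times. All tours together have weight $(2D-2)^{-4}$, which is of order $H^{-16}$.

From $k\ge2$, the walk reaches $1$ before returning to $k$ with probability at least $1/(2k)$. A tour visits $1$ only three times. So the tours violating the second part of (R1) have weight at most $CDe^{-c\ell^2}$. The others have at most $D^2\ell^2$ runs, and those among them violating the first part have weight at most $D^2\ell^24^{-\ell^2}$. A tour satisfying (R1) has fewer than $H^9$ steps.

During every $Cw^2$ visits to $[x-w,x+w]$, the walk hits $x$ with conditional probability at least $\frac12$. For large $C_0$, (R2) therefore fails for a given $x$, $w$ and starting time with probability at most $H^{-100}$.

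For (R3), fix a time, at which the walk is at $x$, and put $k_i=x+5ri$ for $1\le i\le d/(10r)$. Count the crossings of $\{k_i,k_i+1\}$ from the first one until both sites $k_i\pm2r$ have subsequently been visited. This count has an exponential tail with constants depending only on $r$. It is determined by the successive steps taken from the sites of $[k_i-2r,k_i+2r]$, so the counts are independent for different $i$. The same holds for the independent walk running backward from the fixed time. If both counts for $i$ are at most $\ell/r$, then the next run on that edge is brisk. The probability that this fails for every $i$ is at most $(CH^{-c(r)})^{\lfloor d/(10r)\rfloor}$, which is below $H^{-100}$ for large $d$. The same applies to the left of $x$.

By a union bound, outside an event of probability $H^{-80}$, (R2) holds and, from any of the first $H^9$ times, the walk completes a brisk run before moving a distance $d$. Apply this repeatedly, starting from the last visit of the third pass to $11d$, to obtain (R3). ∎

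A *circuit* is a concatenation of $T$ regular tours. It has at most $TD^2\ell^2$ runs and $o(H^9)$ steps. Fix an initial profile with values in $[0,1]$, with the walker at $1$ and mass at least $1/H$ at site $2$. Let $f$ be the input at the end of the circuit, and let $j_t$ be the excess of the $t$-th run.

We use a duality. Let $V(k)$ be the probability that a particle at $k$, at a given moment, finishes at a site $\le0$. For $k\ge1$ put

$$
\mu^*(k)=V(k-1)-2V(k)+V(k+1).
$$

Going backward past a toppling at $k$ replaces $V(k)$ by the average of its neighbours, and this topples $\mu^*$ at $k$. Thus the *dual mass* $\mu^*$ is obtained from a unit mass at site $1$ by toppling along the reversed path. If $\mu$ is the mass at the given moment, then $f=\sum_k\mu(k)V(k)$, and

$$
\text{an extra toppling at $k$ at this moment increases $f$ by }\tfrac12\mu(k)\mu^*(k).\tag{9}
$$

Let $G_t$ be the mass toppled at the first step of run $t$, and $G_t^*$ the dual mass toppled at the first step of the reversed run. Both are positive. The *influence* $I_t$ is $G_tG_t^*/3$ for a run of odd length and $G_tG_t^*/6$ for a run of even length.

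**Lemma 4.2.** *For a free run $t$ we have $f=A_t-I_t4^{-j_t}$, where $A_t$ and $I_t$ do not depend on $j_t$. Changing any one free excess changes $I_t$ by a factor of at most $32$. If the old and new values of that excess are both at least $j$, then $\log I_t$ changes by at most $C4^{-j}$.*

*Proof.* Let run $t$ begin with a step from $k$ to $k'$. Its excess inserts $j_t$ pairs of topplings, at $k'$ and then $k$, before this step. At the point of insertion $\mu^*(k')=0$, while $\mu^*(k)$ is $G_t^*$ or $G_t^*/2$ according to parity. The masses toppled at $k$ are $G_t/2,G_t/8,\dots$, with sum $\frac23G_t(1-4^{-j_t})$. Following their effect on $\sum\mu V$, as in (9), gives the formula.

Consider a free run $t'<t$, and let $x$ be the site visited immediately after it. Let $U(k)$ be the probability that a particle at $k$ at the end of run $t'$ is hit at the first step of run $t$. Run $t'$ moves only the mass $G_{t'}$. It leaves at least a quarter of this mass at $x$, and the rest within distance $3$ of $x$, where $U\le8U(x)$ by (3). Its contribution to $G_t$ therefore lies between $G_{t'}U(x)/4$ and $8G_{t'}U(x)$, whatever the value of $j_{t'}$. This gives the factor $32$. The distribution left by run $t'$ is affine in $4^{-j_{t'}}$, and hence so is $G_t$. Comparing $j_{t'}=0$ and $1$ bounds the slope by $CG_t$, which gives the last claim. For $t'>t$, apply the same argument to $G_t^*$. ∎

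**Lemma 4.3.** *For each $\eta>0$ one can choose $r$ and $d$ so that the following holds for large $n$. In every circuit, and for every $\lambda\in[1/n,e^{-T^{3/2}}]$, at least $T$ free runs satisfy $H^{-\eta}\le I_t/\lambda\le H^\eta$.*

*Proof.* We show that along the sequence (R3) of each tour, the influence passes from above $\lambda$ to below $\lambda$ without large jumps.

First, a particle hit at the first step of a run is hit at the first step of the next run on the same edge with probability at least $1/16$. Indeed, it moves to the site visited immediately after the run with probability at least $\frac14$, and (3) applies from there.

Let $v$ be a run from (R3), on the edge $e=\{k,k+1\}$, and let $\mu$ be the mass just before it. We claim that, for an absolute constant $C_1$,

$$
\mu(x)\le H^{C_1/r}G_v\qquad\text{for }|x-k|\le5d.\tag{10}
$$

This is trivial for $x\in e$. We treat $x>k+1$, the other side being the same. Below, a last visit always means the last one before $v$. Site $x$ was visited during the second pass, so $\mu(x)$ was deposited by topplings at $x-1$ after the last visit to $x$. By (R1) and (R2) there were at most $C\ell^3$ of these. Choose one which toppled a mass of at least $\mu(x)/(C\ell^3)$, and follow a particle hit in it.

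Say that the particle *reaches level $w$* if it is hit at $k+w$ before $v$ and after the last visit to $k+2w$. If $x-k>2r$, let $w$ be the largest power of two below $x-k$. By (3), level $w$ is reached with probability at least $2^{-5d}$.

From a level $w\ge2r$, the particle can proceed as follows. It is carried to $k+3w/4$ by (3). If the last visit to $k+w$ is still to come, it remains strictly between $k+w/2$ and $k+w$ until then. It is next hit on the walker's way to $e$, and carried to $k+w/2$ by (3). By (R2) at the site $k+2w$, at most $4C_0w^2\ell+2$ runs touch the interval during the wait. By Lemma 2.1(ii), the particle thus reaches level $w/2$ with probability at least $2^{-w-1}e^{-C\ell/w}$, where $C$ is absolute.

Multiply these bounds down to level $r$. Whatever the value of $x$, with probability at least $c(d)H^{-C/r}$ the particle is hit in $(k,k+2r)$ after the last visit to $k+2r$. By (3), with probability at least $2^{-2r}$ it is then hit at the first step of a run on $e$ no later than $v$. (If the chosen toppling itself belongs to a run on $e$, use instead the first step of that run, which toppled at least as much mass.) Since $v$ is brisk, continuing to $v$ costs a factor of at most $16^{1+\ell/r}$. This proves (10) for large $n$.

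Let $v'$ follow $v$ in (R3). Between these runs the total mass on $[k-2d-1,k+2d+1]$ is constant. It is at least $\max(G_v,G_{v'})$, and by (10) it is at most $5dH^{C_1/r}\min(G_v,G_{v'})$. The same reasoning applies to the reversed path and the dual mass, with the fourth pass in place of the second. For $r>3C_1/\eta$ we conclude that $H^{-\eta}\le I_{v'}/I_v\le H^\eta$.

The edge of the first run $v$ in (R3) carries at most $12dT\ell^2$ runs of the circuit. By (3) and our first observation, both $G_v$ and $G_v^*$ are at least $H^{-1}2^{-12d}16^{-12dT\ell^2}$. Hence $I_v>e^{-T^{3/2}}$. For the last run $v$, Lemma 2.1(i) gives

$$
I_v\le G_v^*\le2\exp\big(-cD(TD^2\ell^2)^{-1/3}\big)<1/n.
$$

So each of the $T$ tours contains a run as required. ∎

## 5 Hitting a short interval

Divide the circuits into *classes*, two circuits being in the same class if they differ only in their free excesses. Let $\mathbf P$ be the normalised weight on a class. Under $\mathbf P$ the free excesses are independent, with $\mathbf P(j_t=j)$ proportional to $4^{-j}$ for $0\le j\le\ell^2$. Put $\sigma_0=e^{-T^2}$.

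The next proof uses a switching count in the manner of McKay and Wormald (1990), and the random chains of Lubell (1966).

**Lemma 5.1.** *For $\epsilon\in(0,1)$ one can choose $r$ and $d$ so that, for large $n$, every class has a point $y_0\in[0,1]$ with*

$$
\mathbf P(|f-y|\le h)\ge\tfrac12(h/K)^{1+\epsilon}\qquad\text{whenever }|y-y_0|\le\sigma_0/2\text{ and }1/n\le h\le\sigma_0.
$$

*Proof.* Write $P(\sigma)=\mathbf P(|f-y|\le\sigma)$ and $B=K^{\epsilon/10}$. We first prove that, for every $y$ and every $\alpha$ with $1/n\le K\alpha\le\sigma_0$,

$$
P(K\alpha)\le CKB\,P(B\alpha)+CK^{-40}P(K^{15}\alpha).\tag{11}
$$

Choose $j_*$ with $\theta=4^{-j_*}\in[K^{-13}/4,K^{-13}]$, and call a free run *long* if its excess is $j_*$ or $j_*+1$. Put $\lambda=\alpha/\theta$, $p=60000/\epsilon$, $m=K^6$ and

$$
\psi_t=\min(I_t/\lambda,\lambda/I_t)^p,\qquad Z=\sum_{t\text{ long}}\psi_t.
$$

There are at most $H^9\le B^p$ runs, so those with $I_t/\lambda\notin[1/B,B]$ contribute at most $1$ to $Z$. By Lemma 4.3 with $\eta=1/(700p)$, at least $T$ free runs have $\psi_t\ge1/K$. Call any free run with $\psi_t\ge1/K$ a *candidate*.

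*Step 1: small values of $Z$.* For $0\le i\le40$, let $Z_i=4m^2(2\cdot32^p)^i$ and

$$
E_i=\{Z<Z_i,\ |f-y|\le(i+1)K^{14}\alpha\}.
$$

A circuit in $E_i$ has at most $KZ_i\le T/2$ long candidates, so it has at least $T/2$ candidates which are not long. Choose one of these and reset its excess to $j_*$. By Lemma 4.2, the new $Z$ is less than $32^pZ_i+1$, and $f$ changes by at most $I_t\le K^{14}\alpha$. The new circuit therefore lies in $E_{i+1}$.

Given the new circuit, the altered run is one of at most $KZ_{i+1}$ long candidates. For each choice, the possible old circuits have total probability at most $2/\theta$ times that of the new one. Hence

$$
\mathbf P(E_i)\le\frac{4KZ_{i+1}}{T\theta}\,\mathbf P(E_{i+1})\le K^{-1}\mathbf P(E_{i+1}).
$$

Iterating, $\mathbf P(Z<4m^2,\ |f-y|\le K\alpha)\le K^{-40}P(K^{15}\alpha)$.

*Step 2: large values of $Z$.* Given a circuit with $Z>0$, draw long runs $t_1,\dots,t_m$ independently with probabilities $\psi_t/Z$. Call the draw *proper* if they are distinct and all have $I_{t_i}/\lambda\in[1/B,B]$. When $Z\ge4m^2$, the draw is proper with probability at least $1-(m^2+m)/Z\ge\frac12$.

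Fix distinct $t_1,\dots,t_m$ and all other excesses. The $2^m$ ways to make these runs long form a *cube*. Different cubes are disjoint events for the joint law of the circuit and the draw. Consider a cube in which the draw is proper at some vertex. By Lemma 4.2, every $\log I_t$ varies over the cube by at most $Cm\theta$. So $\log\prod_i(\psi_{t_i}/Z)$ varies by at most $Cpm^2\theta=o(1)$. The conditional law on the cube is thus within a factor $2$ of the law $\mathbf P_0$ of independent Bernoulli$(\frac15)$ variables $j_{t_i}-j_*$. Moreover, raising one coordinate increases $f$ by $\frac34\theta I_{t_i}\in[\alpha/(2B),B\alpha]$.

Raise the coordinates from $0$ to $1$ in uniformly random order, producing vertices $x_0,\dots,x_m$. If $b_k$ are the Binomial$(m,\frac15)$ probabilities, then

$$
\mathbf P_0(E)=\mathbb E\sum_kb_k\mathbf 1\{x_k\in E\}.
$$

The indices with $|k-m/5|>K^4$ have total probability at most $2e^{-2K^2}$. Suppose that $|f(x_k)-y|\le K\alpha$ for some other index $k$. By the bounds on the increments, there is a $k'$ with $|f(x_{k'})-y|\le B\alpha$, and every such $k$ lies within $4KB\le K^2$ of $k'$. In this range $b_{k+1}/b_k=1+O(K^{-2})$, so $b_k\le Cb_{k'}$. Also, if the cube meets $\{|f-y|\le K\alpha\}$ at all, then it lies entirely in $\{|f-y|\le K^{15}\alpha\}$. Therefore

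$$
\mathbf P_0(|f-y|\le K\alpha)\le CKB\,\mathbf P_0(|f-y|\le B\alpha)+2e^{-2K^2}\mathbf P_0(|f-y|\le K^{15}\alpha).
$$

Summing over the cubes and adding Step 1 proves (11).

*Step 3: comparison of scales.* Let $y_0\in[0,1]$ be the centre of a closed interval of length $\sigma_0$ which is most likely to contain $f$. If $|y-y_0|\le\sigma_0/2$, then $P(\sigma_0)\ge\sigma_0/2$, and $P(\sigma)\le3(\sigma/\sigma_0)P(\sigma_0)$ for $\sigma\ge\sigma_0$. Thus $Q(\sigma)=P(\sigma)/\sigma^{1+\epsilon}$ satisfies $Q(\sigma_0)\ge\frac12$, and $Q(\sigma)\le3Q(\sigma_0)$ for $\sigma\ge\sigma_0$.

Let $\sigma_*$ maximise $Q$ on $[h/K,\sigma_0]$. Then $P(K^{14}\sigma_*)\le3K^{28}P(\sigma_*)$. If $\sigma_*\ge h$, then (11) with $\alpha=\sigma_*/K$ gives $P(B\alpha)\ge P(\sigma_*)/(CKB)$. Hence

$$
Q(B\alpha)\ge\frac{K^\epsilon}{CB^3}\,Q(\sigma_*)>Q(\sigma_*),
$$

a contradiction. So $\sigma_*<h$, and $P(h)\ge P(\sigma_*)\ge\frac12(h/K)^{1+\epsilon}$. ∎

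We have no control over $y_0$. The next lemma lets us move it to the desired place.

**Lemma 5.2.** *Let $\delta>0$, let $L$ be a large integer and let $\rho_*\in[\delta,1-\delta]$. Start with the profile $\mathbf 1\{k>L\}$ and the walker at $L+1$. There is a path in $[1,CL^2]$, with at most $CL^4$ steps, whose final input $\rho$ satisfies $|\rho-\rho_*|\le e^{-L}$. Here $C$ depends only on $\delta$.*

*Proof.* The particle starts at $L$. Let the walker go straight to $1$ and then make $m$ straight sweeps $1\to d_i\to1$. Then $\rho$ is the probability that the particle ends at $0$.

Increasing one depth $d_i$ from $k$ to $k+1$ inserts a toppling at $k+1$ between two topplings at $k$, since an immediately repeated toppling has no effect. By (9), this increases $\rho$ by $g(k)=\frac12\mu(k+1)\mu^*(k+1)\ge0$. When $k$ increases by one, each of these two masses is at least half its former value. Hence $g(k+1)\ge g(k)/4$.

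Choose $m_0=O(L^2)$ so that simple random walk from $L$ hits $0$ within $m_0$ jumps with probability at least $1-\delta/2$. During one straight pass, the number of jumps of the particle is dominated by a geometric variable of mean $2$. So for $\Delta=\lceil CL^2\rceil$ and $m\le m_0$, the particle reaches $\Delta$ with probability at most $e^{-L}$, whatever the depths. In particular $g(\Delta-1)\le e^{-L}$.

Take all depths equal to $\Delta$. The particle jumps in every sweep until it leaves $[1,\Delta]$, so $m_0$ sweeps give $\rho\ge1-\delta$. Let $m$ be the least number giving $\rho\ge\rho_*$. The particle's variance is at least $\delta L^2$ and at most $4m+2$, so $m\ge cL^2$.

Now reduce the depths one at a time, each as far as possible subject to $\rho\ge\rho_*$. By monotonicity and the minimality of $m$, each stops at some $k\ge2$, leaving a surplus $\rho-\rho_*<g(k-1)$. If $k=\Delta$, we are done. Otherwise the reduction removed at least $g(k)\ge g(k-1)/4$, so the surplus is at most $\frac45$ of its previous value. Finally, $(4/5)^m\le e^{-L}$. ∎

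**Proposition 5.1.** *Let $\delta,\epsilon>0$, and let $n$ be large. Let $y\in[\delta,\xi-\delta]$ and $1/n\le h\le n^{-\epsilon}$. Given any history ending in a good record, one of the next $\lfloor H^9\rfloor$ inputs lies in $[y-h,y+h]$ with probability at least $hn^{-\epsilon}$.*

*Proof.* Put the record site at $0$, in the reversed orientation, so that $z(k)=0$ for $k<0$. While the walker stays in $[-1,2D]$, the quantity (2) for this interval and $\Phi(x)=(\xi-x)_+$ is at most $C\ell^3$, by (8). The profile there also stays below $\xi+1/D$. By monotonicity,

$$
|z(k)-\xi|\le C\ell^3/(k+2)\qquad\text{for }-1\le k\le2D.\tag{12}
$$

Let $L=2T^2$ and $\Lambda=L^3$. To *flatten* the window $W=[-1,\Lambda]$ means to make $C\Lambda^2L$ straight passes across it. A particle in $W$ jumps in every pass, and leaves $W$ within $C\Lambda^2$ jumps with probability at least $\frac12$. So flattening leaves mass at most $e^{-L}$ in $W$. By Proposition 2.1, all values in $W$ are then within $e^{-L}$ of their former average, with the walker's site counted twice.

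Consider the paths consisting of the following four stages.

1. Flatten $W$, ending at $\Lambda$.
2. Perform a circuit, with $\Lambda$ playing the role of site $1$.
3. Flatten $W$, ending at $-1$.
4. Perform a path from Lemma 5.2, with $-1$ playing the role of site $L+1$.

Since $z(-1)=0$ initially, stage 1 leaves mass at least $z(\Lambda+1)/(\Lambda+3)-e^{-L}\ge1/H$ at $\Lambda+1$. So Lemma 5.1 applies to stage 2, and we use it with $\epsilon/2$ in place of $\epsilon$. Fix a class and its point $y_0$.

The only value in $W$ changed by stage 2 is $z(\Lambda)$, which becomes $f$. The average produced by stage 3 is thus an affine function $\bar z(f)$ with slope $2/(\Lambda+3)$, and $\bar z(y_0)=\xi+o(1)$ by (12). In stage 4 take $\rho_*=y/\bar z(y_0)$, which lies in $[\delta/2,1-\delta/2]$. This stage never goes beyond $\Lambda$, and the sites below $-1$ still store $0$ when it begins.

Averaging is linear, so the final input is an affine function $\mathcal L(f)$ with slope in $[0,1]$, and

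$$
\mathcal L(f)=\rho_*\bar z(f)+O(e^{-L})=y+\frac{2\rho_*}{\Lambda+3}(f-y_0)+O(\sigma_0^2).
$$

This holds for all $|f|\le2$, because the flattening estimate extends by linearity to differences of bounded monotone profiles. As $\Lambda\sigma_0\to0$, there is a $y'$ within $\sigma_0/2$ of $y_0$ with $\mathcal L(y')=y$. If $|f-y'|\le h$, the final input is within $h$ of $y$. By Lemma 5.1, this holds for at least a fraction $\frac12(h/K)^{1+\epsilon/2}$ of the weight of the class.

It remains to pass from weights to probabilities. Stages 1, 3 and 4 have $O(L^{10})=O(K^{560})=o(H)$ steps, each of probability at least $c_F$. In stage 2, pair each step from $k$ to $k+1$ with the next step from $k+1$ to $k$. The first is a failure at the input $x=z(k)$. The second is a success at an input which, by monotonicity, is at least $x$. By (A), the product of their probabilities is at least

$$
F(x)(1-F(x))\ge\tfrac14e^{-C(x-\xi)^2}.
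$$

By (R1) and (12), the sum of $(x-\xi)^2$ over the circuit is at most $\sum_{k\le D}CTk\ell^4\cdot\ell^6k^{-2}=o(H)$. So each of our paths has probability at least $e^{-o(H)}$ times the weight of its circuit.

No circuit is an initial part of another, so the paths give disjoint events. By Lemma 4.1 the circuits have total weight at least $e^{-CT\ell}=e^{-o(H)}$. Summing over classes gives a probability of at least $e^{-o(H)}h^{1+\epsilon/2}\ge hn^{-\epsilon}$. ∎

## 6 Proof of nonparametric recovery

We can now prove the main results. Let $\nu_n(J)=\#\{i\le n:X_i\in J\}$.

**Theorem 6.1.** *Assume (A). Let $E$ be a compact subset of $(a,b)\setminus\{\xi\}$ and let $\epsilon>0$. Almost surely, for all large $n$,*

$$
\nu_n(E)\le n^{1/4}(\log n)^3,
$$

*while every interval $J\subset E$ with $|J|\ge n^{-1/4+\epsilon}$ satisfies*

$$
\nu_n(J)\ge|J|\,n^{1/4-\epsilon}.
$$

*In particular, every point of $[a,b]$ is almost surely a limit point of the inputs.*

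*Proof.* By Lemma 3.2, $\nu_n(E)>\frac12n^{1/4}H^3$ has probability at most $CH^{-3/2}$.

For the lower bound, we may assume $\epsilon<\frac14$ and, by symmetry, $E=[\delta,\xi-\delta]$. Let $t_1$ be the first good record, and $t_{i+1}$ the first good record after $t_i+H^9$. Put $m=\lfloor n^{1/4}H^{-12}\rfloor$ and $h=n^{-1/4+\epsilon/2}$. By Lemma 3.3, $t_{m+1}\le n$ with probability at least $1-CH^{-4}$.

For $y\in E$, call $i$ a *hit* if $t_i=\infty$ or one of the $\lfloor H^9\rfloor$ inputs after $t_i$ lies within $h$ of $y$. By Proposition 5.1, the number of hits among $i\le m$ dominates a Binomial$(m,hn^{-\epsilon/4})$ variable, whose mean exceeds $n^{\epsilon/5}$. Apply Chernoff's bound at the points $y$ of a grid of spacing $3h$. Outside an event of probability $CH^{-4}$, each of the intervals $[y-h,y+h]$ contains at least $\frac12mhn^{-\epsilon/4}$ of the first $n$ inputs. Every interval $J\subset E$ of length at least $\frac12n^{-1/4+\epsilon}$ then has $\nu_n(J)\ge2|J|n^{1/4-\epsilon}$.

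The failure probabilities are summable along powers of two. The Borel–Cantelli lemma and the monotonicity of $\nu_n$ in $n$ finish the proof. ∎

For $s\ge1$, let $\kappa=\lceil s\rceil-1$. Call $F$ *$s$-smooth* if $F^{(\kappa)}$ is Hölder continuous of order $s-\kappa$ on $[a,b]$. Thus $1$-smooth means Lipschitz.

We use a standard piecewise polynomial estimator. Split $[a,b]$ into $\lceil n^{1/(8s+4)}\rceil$ equal bins. Split each bin into $2\kappa+1$ equal parts, and let $J_0,\dots,J_\kappa$ be the odd-numbered parts. Call the bin *usable* if every $J_i$ contains at least $H^2$ inputs. On a usable bin, let $\widehat F_n$ be the polynomial of degree at most $\kappa$ whose average over the inputs in $J_i$ equals the proportion of successes there, for each $i$. Finally, let

$$
\widehat\xi_{100q}=\inf\{x\text{ in a usable bin}:\widehat F_n(x)\ge q\}.
$$

**Theorem 6.2.** *Assume (A), and let $\epsilon>0$.*

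*(i) With no further assumption, almost surely the estimator for $s=1$ converges to $F$ at every continuity point of $F$ in $(a,b)\setminus\{\xi\}$.*

*(ii) If $F$ is $s$-smooth and $E\subset(a,b)\setminus\{\xi\}$ is compact, then almost surely*

$$
\sup_E|\widehat F_n-F|=O\big(n^{-s/(8s+4)+\epsilon}\big).
$$

*If moreover the difference quotients of $F$ on $[a,b]$ are bounded below by a positive constant, then $|\widehat\xi_{100q}-\xi_{100q}|$ obeys the same bound for every $q\in(F(a),F(b))\setminus\{\frac12\}$.*

*(iii) Let $F$ satisfy both conditions in (ii). For Lebesgue almost every $q\in(F(a),F(b))$ there are distributions $F_n$, satisfying the same conditions with constants independent of $n$, such that*

$$
|F_n^{-1}(q)-F^{-1}(q)|\ge c\,n^{-s/(8s+4)}(\log n)^{-2s}
$$

*for large $n$, while the total variation distance between the laws of the first $n$ trials under $F_n$ and $F$ tends to $0$.*

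The probability bounds behind (ii) depend on $F$ only through $\xi$ and the constants in the assumptions. In particular they hold uniformly over the alternatives in (iii). Hence $s/(8s+4)$ is the minimax exponent for Langlie data.

*Proof.* For a function $g$, let $\mathcal A_ig$ be its average over the inputs in $J_i$. If $g$ is a polynomial of degree at most $\kappa$, then $\mathcal A_ig=g(x_i)$ for some $x_i\in J_i$. These points are separated by a fixed fraction of the bin width $h$. Lagrange interpolation therefore gives $|g|\le C\max_i|\mathcal A_ig|$ on the bin. In particular, $\widehat F_n$ is well defined.

Apply Azuma's inequality to the first $m$ trials falling in each $J_i$, for each $m\le n$, and then the Borel–Cantelli lemma. Almost surely, for large $n$, every proportion of successes is within $(2H/\nu_n(J_i))^{1/2}$ of $\mathcal A_iF$. With Theorem 6.1, this proves (i).

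If $F$ is $s$-smooth, comparison with a Taylor polynomial gives, on every usable bin,

$$
|\widehat F_n-F|\le Ch^s+C\max_i\big(H/\nu_n(J_i)\big)^{1/2}.\tag{13}
$$

By Theorem 6.1, the bins meeting $E$ are eventually usable, with $\nu_n(J_i)\ge chn^{1/4-\epsilon}$. This gives the first bound in (ii). The right side of (13) tends to zero uniformly over all usable bins, so $\widehat\xi_{100q}\to\xi_{100q}$. The first bound, applied on a neighbourhood of $\xi_{100q}$, then gives the second.

For (iii), put $h_n=n^{-1/(8s+4)}H^{-2}$. By Lemma 3.2 and Fubini's theorem, for every compact $E\subset(a,b)\setminus\{\xi\}$,

$$
\int_E\mathbb E\,\nu_n([y-2h_n,y+2h_n])\,\mathrm dy\le Ch_nn^{1/4}H^{3/2}.
$$

Apply Markov's inequality and the Borel–Cantelli lemma to Lebesgue measure, along powers of two. For almost every $y$ and all large $n$, we obtain

$$
\mathbb E\,\nu_n([y-h_n,y+h_n])\le Ch_nn^{1/4}H^3.
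$$

Since $F$ is bi-Lipschitz on $[a,b]$, this holds at $y=F^{-1}(q)$ for almost every $q$. Let

$$
F_n(x)=F(x)+c\,h_n^s\chi((x-y)/h_n),
$$

where $\chi$ is smooth, supported in $[-1,1]$ and equal to $1$ at $0$. For small $c$ and large $n$, the function $F_n$ satisfies the same conditions as $F$, and its $q$-quantile differs from $y$ by at least a constant multiple of $h_n^s$. By the chain rule, the Kullback–Leibler divergence between the laws of the first $n$ trials is at most

$$
Ch_n^{2s}\,\mathbb E\,\nu_n([y-h_n,y+h_n])\le Ch_n^{2s+1}n^{1/4}H^3\le CH^{-3}.
$$

Pinsker's inequality completes the proof. ∎

For sensitivity testing, Theorem 6.2 shows that neither the parametric model nor the restriction to the median is inherent in the Langlie procedure. It also quantifies the caution in the official protocol: away from the median, $n$ trials carry the nonparametric information of only $n^{1/4+o(1)}$ evenly spread ones, and no method of analysis improves this exponent. The results are asymptotic, and our bounds on the factors $n^{o(1)}$ are not informative at ordinary sample sizes.
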